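# Worst-case limits on predicting network controllability from degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fraction $n_D$ of driver nodes of a directed network is often estimated from its degrees and from the correlations between the degrees of neighbors. We ask how much can be gained by measuring correlations among more nodes and at arbitrary distances. We treat a correlation as the count of a tree-shaped pattern, and grade patterns by their Horton–Strahler order $p$, which limits branching but not length. Let $\Delta_p(k)$ be the largest difference in $n_D$ between two networks of mean degree at most $k$ that agree up to order $p$. For $k\ge16$ we prove that $1-\Delta_p(k)$ equals $\min\{1,pk^{-1/p}\}$ up to absolute constant factors. As $k\to\infty$, the gap drops abruptly from $1$ to at most $1/2$ at $p^*=\ln k/\ln\ln k$. It is then of order $p^*/p$, as long as $p$ is at most a fixed power of $\ln k$. At fixed $k$ it lies between constant multiples of $p^{-5}$ and $p^{-2}$.

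---

The number of driver nodes needed for structural control of a directed network is fixed by its maximum matching [1]. The degree sequence often predicts this number well, although it can leave a wide range of possible values [2]. Pósfai, Liu, Slotine and Barabási [3] traced part of the prediction error to degree correlations. They also found that two of the four correlations act only through second neighbors. This suggests continuing to larger distances [4] and to more nodes. How far must one go before the error is guaranteed to be small?

Earlier work addresses the two extremes. The counts of *all* trees determine the matching size exactly, because they determine the outcome of color refinement [5,6], which preserves the values of linear programs [7]. Neighborhoods of *bounded radius* determine it approximately [8–10], and distributed computing supplies rates. At maximum degree $d$, a local algorithm needs radius $\Omega(\ln d/\ln\ln d)$ to reach a constant factor [11]. A radius of this order gives any fixed accuracy [12], and radius $O(\varepsilon^{-1}\ln d)$ gives accuracy $\varepsilon$ [13]. Closest to our question, Kapralov et al. [14] constructed graphs with identical neighborhoods up to a given radius and very different matchings. These lower bounds guarantee nothing about correlations that extend beyond the radius.

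Here the range is unlimited, so infinitely many correlations are known at each order. Section I A gives a small example. Section I B defines the hierarchy of correlations, and Secs. I C and I D state our bounds and their consequences. Section II discusses what remains open, and Sec. III contains the proofs.

## I. RESULTS

A network is a simple directed graph with $N$ nodes, $L$ links, adjacency matrix $A$ and mean degree $\langle k\rangle=2L/N$. A matching is a set of links with distinct sources and distinct targets, and $\nu$ is its largest possible size. The number of driver nodes is $N_D=\max\{N-\nu,1\}$ [1]. We put $n_D=1-\nu/N$, which differs from $N_D/N$ only when $\nu=N$.

### A. Prediction based on correlations along walks

Consider two networks on 38 nodes, each with five hubs. Every edge stands for a link in each direction.

- For $G$, take three five-armed stars and subdivide every arm once. Join the $i$th tip of each star to every hub except the $i$th.
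- For $H$, take the Petersen graph, label its vertices by the ten pairs of hubs, and subdivide every edge once. Join each original vertex to its two hubs, and add eight nodes joined to all five hubs.

Both networks are bipartite, with degrees 2, 5 and 12. Let $\mathbf 1_d$ indicate the nodes of degree $d$. Let $\phi$ count the degree-2 neighbors of a node, so that $\phi$ is supported on the nodes of degree 5. In both networks

$$
A\mathbf 1_2=\phi,\qquad A\mathbf 1_{12}=5\mathbf 1_5-\phi,\qquad A\mathbf 1_5=2\mathbf 1_2+12\mathbf 1_{12},\qquad A\phi=6\mathbf 1_2+12\mathbf 1_{12}.
$$

The vectors $\mathbf 1_2,\mathbf 1_5,\mathbf 1_{12},\phi$ have sums $15,18,5,30$ in both. Hence the joint distribution of the degrees along a walk is the same in $G$ and $H$, for walks of every length.

In $G$, the 18 nodes of degree 5 cover all edges and can be matched simultaneously. In $H$, the same is true of the ten Petersen vertices together with the five hubs. Therefore $N_D(G)=38-36=2$, while $N_D(H)=38-30=8$. To separate these networks we need patterns that branch more.

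### B. Correlations of higher order

A *pattern* $T$ is a finite rooted tree with arbitrarily directed edges. Its *count* in a network is the number of maps from $T$ to the network that send directed edges to links. The maps need not be injective.

The *order* of $T$ is the Horton–Strahler number of its root [15], normalized so that leaves have order 0. If the largest order among the children of a vertex is $s$, the vertex has order $s$ when exactly one child attains it, and $s+1$ otherwise.

*Order 1.* A path with extra leaves attached has order at most 1. The counts of these patterns are the mixed moments of the in- and out-degrees along a walk with any prescribed sequence of directions. Order 1 therefore contains the degree distribution, the full correlation profile $e(j_i,j_o;k_i,k_o)$ of Ref. [3], and its extensions to walks of every length.

*Order $p$.* A pattern of order $s$ has at least $2^s$ leaves, and attaching leaves to its vertices raises its order by at most one. Order $p$ therefore contains the joint distribution of all degrees on every pattern with fewer than $2^p$ leaves, however long its branches are.

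We write $G\equiv_pH$ if all patterns of order at most $p$ have equal counts in $G$ and $H$. Such networks have the same $N$ and $L$. The *prediction gap* is

$$
\Delta_p(k)=\sup\{\,|n_D(G)-n_D(H)|:\ G\equiv_pH,\ \langle k\rangle\le k\,\}.
$$

The best possible prediction from these correlations has worst-case error $\Delta_p(k)/2$.

### C. The prediction gap

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all integers $p\ge1$ and all $k\ge16$,*

$$
c\min\{1,pk^{-1/p}\}\le1-\Delta_p(k)\le C\min\{1,pk^{-1/p}\}, \tag{1}
$$

$$
c\min\Big\{1,\frac{\ln k}{p\ln(p+1)},\frac{k}{p^5}\Big\}\le\Delta_p(k)\le C\min\Big\{1,\frac{\ln k}{p\ln\ln k},\frac{k}{p^2}\Big\}. \tag{2}
$$

*The same bounds hold if the networks must have no cycle, ignoring directions, shorter than a prescribed length.*

In particular, the networks that produce a large gap can have zero clustering. If we instead allow short cycles, they can be made small.

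**Theorem 2.** *There is an absolute constant $C$ such that, for every $p\ge1$, some networks $G\equiv_pH$ on $N\le Cp^6$ nodes have $N_D(G)=1$ and $N_D(H)\ge\max\{2,N/(8p+8)\}$.*

Thus determining $N_D$ exactly from tree counts can require patterns with $2^{\Omega(N^{1/6})}$ leaves.

### D. Three regimes

Put $p^*=\ln k/\ln\ln k$. If $p=\lfloor\tau p^*\rfloor$ with $\tau>0$ fixed and $k\to\infty$, then $pk^{-1/p}=(\ln k)^{1-1/\tau+o(1)}$.

*Below the threshold.* For $\tau<1$, equation (1) gives $\Delta_p(k)\to1$. A network that needs one driver can share all its correlations of order $p$ with a network in which almost every node is a driver.

*Above the threshold.* For $\tau>1$, equation (2) and the explicit bounds (6) and (8) below give

$$
\frac c\tau\le\liminf_{k\to\infty}\Delta_p(k)\le\limsup_{k\to\infty}\Delta_p(k)\le\min\Big\{\frac12,\frac1\tau\Big\}.
$$

The gap therefore jumps at $\tau=1$, and then decays slowly. More generally, for fixed $a$ and all $p\le(\ln k)^a$, it equals $\min\{1,p^*/p\}$ up to factors that depend only on $a$. The bounds (6) and (8) use only patterns of height at most $p+1$. In these two regimes, unlimited range therefore improves the guarantee by at most a constant factor.

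*Fixed mean degree.* As $p\to\infty$ the gap is $O(p^{-2})$, and now long patterns are essential. To see this, let $m=p+2$ and consider paths whose nodes are alternately sources and sinks. Let $G$ consist of two such paths with $2m$ nodes each. Let $H$ consist of a path with $2m+1$ nodes whose ends are sources, and a path with $2m-1$ nodes whose ends are sinks. The two networks have the same collection of radius-$p$ neighborhoods, but $\nu(G)-\nu(H)=1$. Patterns of height at most $p$ therefore leave a gap of at least $1/(4p+8)$.

## II. DISCUSSION

Degree correlations do eventually determine controllability, but no fixed amount of branching suffices, whatever the range. For large mean degree we found the order at which they first give a nontrivial guarantee, and the rate at which that guarantee then improves.

The obstruction comes from the way patterns are counted. Extending a branch applies a linear operator, whereas joining branches multiplies vectors. A few suitably connected hubs can cancel a difference between two networks under every linear step, so that one more level of branching is needed to expose it. The same hubs barely change the matching.

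These are worst-case results, and they do not conflict with the success of simple predictions on many real networks [3]. They also do not cover statistics that are not tree counts, such as spectra or modularity.

Two quantitative questions remain open. The two sides of equation (2) do not match when $p$ grows faster than every power of $\ln k$. At fixed $k$, we have only confined the decay exponent to the interval $[2,5]$.

## III. METHODS

### A. Patterns and types

Let $h_T(v)$ count the maps of $T$ that send the root to $v$. If the root has subtrees $T_i$, then $h_T$ is the entrywise product of the vectors $Ah_{T_i}$ or $A^{\mathsf T}h_{T_i}$, according to the edge directions. This linear-algebraic view follows Refs. [6,16].

Let $\mathcal L_q$ be the span of the vectors $h_T$ of order at most $q$, and let $\mathcal L_{-1}$ be the constants. For $q\ge0$,

$$
A\mathcal L_q\subseteq\mathcal L_q,\qquad A^{\mathsf T}\mathcal L_q\subseteq\mathcal L_q,\qquad \mathcal L_{q-1}\mathcal L_q\subseteq\mathcal L_q. \tag{3}
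$$

The last inclusion holds because gluing two such patterns at their roots leaves at most one child of order $q$, and none of higher order. When comparing $G$ and $H$, we regard these vectors as functions on their disjoint union.

Split each node into an out-copy and an in-copy, so that links become the edges of a bipartite graph. By König's theorem, $\nu$ is the smallest number of copies that cover all links. Given nonnegative link weights, the *load* of a copy is the total weight of its links. If all loads are at most 1, the total weight is at most $\nu$.

The depth-0 *type* $c_0(w)$ of a copy $w$ is its side. The type $c_{t+1}(w)$ consists of $c_t(w)$ and the multiset of depth-$t$ types of its neighbors. The following is a standard argument [5,6].

**Lemma 1.** *If $G\equiv_pH$, they have equally many copies of each depth-$p$ type, and equally many links between each pair of depth-$p$ types.*

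*Proof.* Patterns of height at most $t$ have order at most $t$, and their vectors span an algebra. By induction and polynomial interpolation, this algebra contains the indicator $\mathbf 1_a$ of every depth-$t$ type $a$, read as a function of the node. Indeed, the neighbor counts that define the next type are $A\mathbf 1_a$ or $A^{\mathsf T}\mathbf 1_a$. This proves the first claim.

The number of links from type $a$ to type $b$ is the sum of $\mathbf 1_a\cdot A\mathbf 1_b$. In the corresponding patterns, one subtree of the root has height at most $p$ and all others have height at most $p-1$. Their order is therefore at most $p$. ∎

### B. Generating indistinguishable networks

Adding hubs repeatedly and then passing to a lift is the scheme of Ref. [14]. Our new ingredients are a connection rule that cancels differences along branches of every length, and a reset that limits the growth of the degrees.

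*Lifts.* Read a nonnegative integer matrix as a directed multigraph. An $s$-fold lift replaces each index by $s$ nodes, and each link by a perfect matching between the corresponding sets. It multiplies every pattern count by $s$. It also multiplies $\nu$ by $s$, since matchings and covers both lift. If $s$ exceeds all entries, distinct nonzero cyclic shifts give a simple lift without loops.

To remove short cycles, use one binary coordinate per link and let each link flip its own coordinate. A cycle in this lift projects to a closed nonbacktracking walk that uses every link an even number of times. The girth therefore at least doubles, and the step can be repeated. Equivalent matrices have equally many links, so their lifts have equal size. It thus suffices to construct matrices.

*Blueprints.* A *blueprint* is a symmetric integer $n\times n$ matrix $B$ whose indices are divided into $m\in\{1,2\}$ cells, possibly empty. Negative entries are allowed. Let $E$ be the $n\times m$ matrix of cell indicators. The blueprint is *$D$-bounded*, for an integer $D\ge1$, if $BE\ge0$ and $B\mathbf 1\le D\mathbf 1$.

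For blueprints, we allow a pattern to require any of its vertices to lie in a specified cell. The vectors $h_T$ are defined by the same product formula, with cell indicators as extra factors. Equation (3) still holds, with $\mathcal L_{-1}$ now consisting of the vectors constant on cells. We only compare blueprints with the same indices and cells, so $B\equiv_{-1}B'$ always holds.

*Hiding.* Add two hubs $a_i,b_i$ to each cell $i$. Let $f$ equal 0 on the old indices, 1 on each $a_i$, and 2 on each $b_i$. With the $n\times(n+2m)$ matrix $R=(I,\,-2E,\,E)$, define

$$
B^+=R^{\mathsf T}BR+2D(\mathbf 1f^{\mathsf T}+f\mathbf 1^{\mathsf T})+Dn\,ff^{\mathsf T}. \tag{4}
$$

**Lemma 2.** *Let $B$ and $B'$ be $D$-bounded, and put $n^+=n+2m$.*

1. *The old block of $B^+$ is $B$. All new entries are nonnegative, and the new diagonal entries are positive.*
2. *$B^+$ is $16Dn^+$-bounded. If $m=1$, its entries sum to at most $21Dn^+$.*
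3. *If $B\equiv_pB'$ with $p\ge-1$, then $B^+\equiv_{p+1}B'^+$.*

*Proof.* An old index $v$ has entry $2D-2(BE)_{vi}$ with $a_i$, and entry $4D+(BE)_{vi}$ with $b_i$. Put $s_{ij}=(E^{\mathsf T}BE)_{ij}\in[0,Dn]$. The entries at $a_ia_j$, $a_ib_j$ and $b_ib_j$ are, respectively,

$$
4s_{ij}+4D+Dn,\qquad -2s_{ij}+6D+2Dn,\qquad s_{ij}+8D+4Dn.
$$

This proves the first claim, and also that the row sums over each cell remain nonnegative. Since $R\mathbf 1=0$, we have

$$
B^+\mathbf 1=6mD\,\mathbf 1+(2n^++3mn)D\,f,
$$

which gives the second claim.

For the third, note that $\ker R$ contains $\mathbf 1$ and $f$, and is closed under restriction to a cell. Its vectors are constant on the old part of each cell. On this space the first term of (4) vanishes. Thus $B^+$ and $B'^+$ act identically on $\ker R$ and preserve it.

Call a pair of vectors *$q$-good* if they agree on the new hubs, and their old parts are the same linear combination of patterns of order at most $q$, evaluated in $B$ and $B'$ respectively. By (3), a $q$-good pair times a $(q-1)$-good pair is $q$-good.

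For $0\le q\le p$, applying $(B^+,B'^+)$ also preserves $q$-goodness. The old part of $B^+z$ is $Bz_{\rm old}$ plus multiples of $\mathbf 1$ and of the columns of $BE$, with coefficients determined by the hub values. Its hub entries depend only on the hub values, $\mathbf 1^{\mathsf T}z_{\rm old}$, $E^{\mathsf T}Bz_{\rm old}$ and the $s_{ij}$. All of these agree because $B\equiv_pB'$.

We claim that if $T$ has order $q+1\le p+1$, then both $h_T$ and $B^+h_T$ give $q$-good pairs. If $q=-1$, then $T$ is a path, and the claim follows from the properties of $\ker R$. Otherwise we induct on the size of $T$. In the product formula for $h_T$, every factor is $q$-good, and all but at most one are $(q-1)$-good. The two closure properties complete the induction. Finally, the two vectors of a $q$-good pair have equal sums when $q\le p$. ∎

*The right side of equation (1).* Start with the $K\times K$ identity and zero matrices, with one cell, and hide $p+1$ times. The final size is $n=K+2(p+1)$. The first matrix has a positive diagonal, so $\nu=n$. In the second, the copies of the hubs cover all links, so $\nu\le4(p+1)$. By Lemma 2, the mean degree is at most $42[16(n-2)]^p$. Choosing $n=\lceil(k/42)^{1/p}/16\rceil$ gives

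$$
1-\Delta_p(k)\le64(p+1)(42/k)^{1/p}.
$$

If the right side is below 1, this choice has $K\ge1$. Otherwise the inequality is trivial.

*Resetting.* Now take two cells $U$ and $Z$. Let $I_U$ be the diagonal indicator matrix of $U$. We keep track of an integer $\Lambda$ such that $A=B+\Lambda I_U$ is nonnegative, and $A$ is the matrix that will be lifted. By (3), equivalent blueprints with the same $\Lambda$ give equivalent matrices $A$.

Suppose that $B$ is $D$-bounded. Add two indices $z^1,z^2$ for each $z\in Z$, and one hub $g$. Extend $A$ to a symmetric matrix $A^*$ by setting

$$
A^*_{zz^1}=\Lambda,\qquad A^*_{z^1z^2}=1,\qquad A^*_{z^1g}=D,\qquad A^*_{vg}=D-(B\mathbf 1)_v\quad(v\text{ old}).
$$

Choose $A^*_{gg}$ so that the row of $g$ sums to $\Lambda^*=\Lambda+D$, and set the other new entries to zero. The new cell $Z^*$ consists of the indices $z^2$, and $U^*$ contains all other indices. Put $B^*=A^*-\Lambda^*I_{U^*}$, and let $n^*$ be its size.

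**Lemma 3.** *If $\Lambda\ge Dn^*$, then $A^*$ is nonnegative, $A^*_{gg}>0$, and $B^*$ is 1-bounded. If $B\equiv_pB'$ with $p\ge0$, and both are reset with the same $D$ and $\Lambda$, then $B^*\equiv_pB'^*$.*

*Proof.* The off-diagonal entries in the row of $g$ lie in $[0,D]$, which gives the claims about signs. Every row of $A^*$ indexed by $U^*$ sums to $\Lambda^*$ over $U^*$. Hence $B^*\mathbf 1_{U^*}$ indicates the indices $z^2$, and $B^*\mathbf 1_{Z^*}$ indicates the indices $z^1$. Thus $B^*$ is 1-bounded.

Describe a vector by its value at $g$, its old part, and its parts on $\{z^1\}$ and $\{z^2\}$. Read the last two as old vectors supported on $Z$. Call a pair $q$-good if the values at $g$ agree and each of the three parts is given by a common combination of patterns of order at most $q$.

Applying $B^*$ involves only $B$, restrictions to the old cells, the vectors $\mathbf 1$ and $B\mathbf 1$, and sums of entries. The entry $A^*_{gg}$ depends on $B$ only through $\mathbf 1^{\mathsf T}B\mathbf 1$. So $q$-goodness is preserved for $0\le q\le p$. The new cell indicators are $(-1)$-good. The induction of Lemma 2 now shows that every pattern of order $q\le p$ gives a $q$-good pair. ∎

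*The left side of equation (2), and Theorem 2.* Put $P=p+1$, $M=40P^2$ and $b=16M$, and fix an integer $1\le q\le P$. Start with the identity and zero matrices on $|Z|=10P$ indices, with $U$ empty and $\Lambda=Mb^q$. Hide $P$ times, and reset after every $q$th hiding step. The resulting matrices agree up to order $p$.

Throughout, $|Z|\le12P$, so each reset adds at most $25P$ indices. The size is therefore at most

$$
14P+25P^2/q\le40P^2/q\le M.
$$

Each hiding step multiplies $D$ by at most $b$, and each reset returns it to 1. Hence $D\le b^q$, and the hypothesis of Lemma 3 always holds. The final row sums are at most $Mb^q+(P+1)b^q\le2Mb^q$, so the mean degree is at most $b^{q+1}$.

The first matrix keeps a perfect matching: each hub is matched to itself, and $z^1,z^2$ are matched to each other. For the second matrix, consider the deficiency $n-\nu$, which is initially $10P$. Adding a hub raises $n$ by one and $\nu$ by at most two. Adding $z^1,z^2$ cannot lower the deficiency, since the two copies of $z^1$ cover the new links. There are at most $5P$ hubs, so the final deficiency is at least $5P$. We conclude that

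$$
\Delta_p(b^{q+1})\ge\frac{q}{8P}. \tag{5}
$$

If $k\ge b^2$, take $q=\min\{P,\lfloor\ln k/\ln b\rfloor-1\}$, which is at least $\min\{P,\ln k/(3\ln b)\}$. If $k<b^2$, take $q=1$ and add isolated nodes to multiply the size by $\lceil b^2/k\rceil$. This gives $\Delta_p(k)\ge k/(16Pb^2)$. Since $b=640(p+1)^2$, the two cases prove the left side of (2).

For Theorem 2, take $q=1$ and a simple $b^2$-fold lift. It has at most $Mb^2=O(p^6)$ nodes. ∎

### C. Prediction at low order

We adapt the primal–dual method of raising link weights until an endpoint saturates [17,18]. Let $G\equiv_pH$, with $\nu(G)\ge\nu(H)$ and $\mu=\nu(G)/N>0$. Put

$$
\bar d=2L/\nu(G),\qquad \theta=p\,\bar d^{-1/p}.
$$

We run the following procedure in both networks with this same $\theta$.

For a link $e$ joining copies $u$ and $v$, let $d_e$ be the larger of their degrees, and set $x^1_e=1/d_e$. Let $\ell^t$ be the loads of $x^t$, and let $y^t=\ell^1+\dots+\ell^t$. Define

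$$
x^{t+1}_e=\begin{cases}x^t_e/\max\{\ell^t_u,\ell^t_v\}&\text{if }y^t_u<\theta\text{ and }y^t_v<\theta,\\ 0&\text{otherwise.}\end{cases}
$$

Every load $\ell^t_u$ is at most 1, and so $y^p_u\le1+\theta$. The weight $x^t_e$ depends only on the depth-$t$ types of the ends of $e$. By Lemma 1, the total $\Phi=\sum_{t\le p}\sum_ex^t_e$ is the same in both networks. In $H$ it satisfies $\Phi\le(1+\theta)\nu(H)$.

Suppose that $y^p_u$ and $y^p_v$ are both below $\theta$. Since $x^{p+1}_e\le1$, we have $\prod_{t\le p}\max\{\ell^t_u,\ell^t_v\}\ge1/d_e$. The inequality of arithmetic and geometric means then gives $y^p_u+y^p_v\ge p\,d_e^{-1/p}$. Consequently every link satisfies

$$
y^p_u+y^p_v\ge\theta\min\{1,(d_e/\bar d)^{-1/p}\}\ge\theta\Big(1-\frac{d_e}{2p\bar d}\Big),
$$

where we used $\ln z\le z/2$.

Sum this over a maximum matching of $G$. The left sides add up to at most $2\Phi$, and the degrees $d_e$ add up to at most $2L$. Hence

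$$
\nu(H)\ge\frac12\Big(1-\frac1{2p}\Big)\frac{\theta}{1+\theta}\,\nu(G). \tag{6}
$$

Since $\theta\ge\mu pk^{-1/p}$, this yields $\nu(H)/N\ge a\mu^2$ with $a=\frac18\min\{1,pk^{-1/p}\}$. The function $1-\mu+a\mu^2$ decreases on $[0,1]$, so $1-\Delta_p(k)\ge a$. This is the left side of (1).

If $pk^{-1/p}\to\infty$, equation (6) also gives $\Delta_p(k)\le\frac12+o(1)$, because only pairs with $\mu\ge\frac12$ need to be considered.

### D. Prediction at high order

We average a maximum matching of $G$ over successively finer classes of links, and transfer the averages to $H$. Entropy measures progress, as in the analysis of matrix scaling [19]. A martingale argument then shows that the errors made at different depths largely cancel.

Let $G\equiv_pH$ with $p\ge3$ and $\nu(G)>\nu(H)$. At level $t\in\{1,\dots,p\}$, classify a link by the depth-$t$ type of one end and the depth-$(t-1)$ type of the other. The *deep side* is the out-side for odd $t$ and the in-side for even $t$. Level 0 has a single class. These partitions are nested, and by Lemma 1 their classes have equal sizes in $G$ and $H$.

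Fix a maximum matching of $G$. For a link $e$ of $H$, let $x^t_e$ be the matched fraction of its level-$t$ class in $G$. Then $\sum_ex^t_e=\nu(G)$. Let $X^t$ denote the loads of $x^t$.

For a copy $w$ on the deep side of level $t$, let $m^t_w\le1$ be the matched fraction of the type $c_t(w)$ in $G$. This type determines the number of links of each level-$t$ class at $w$, and therefore $X^t_w=m^t_w$. The next load $X^{t+1}_w$ is a function of $c_{t+2}(w)$, and

$$
\mathbb E[X^{t+1}\mid c_t]=m^t,
$$

where $\mathbb E$ averages over the $N$ copies on that side of $H$.

Put $S_t=\sum_ex^t_e\ln x^t_e$ and $\psi(X,m)=X\ln(X/m)-X+m$. The sequence $S_t$ is nondecreasing. For $1\le t<p$, the log-sum inequality gives

$$
S_{t+1}-S_t=\sum_ex^{t+1}_e\ln\frac{x^{t+1}_e}{x^t_e}\ge N\,\mathbb E\,\psi(X^{t+1},m^t).
$$

Moreover, $S_p-S_0\le\nu(G)\ln(L/\nu(G))\le N\ln k$.

Let $r=\lfloor(p-1)/2\rfloor$. Either the odd or the even members of $\{1,\dots,2r\}$ form a set $J$ with

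$$
\sum_{t\in J}\mathbb E\,\psi(X^{t+1},m^t)\le\tfrac12\ln k. \tag{7}
$$

The weights $r^{-1}\sum_{t\in J}x^{t+1}$ have loads at most 1 on the side that is deep at the levels $t+1$. Scaling them down at the overloaded copies of the other side shows that

$$
n_D(H)-n_D(G)\le\frac1r\,\mathbb E\Big(\sum_{t\in J}X^{t+1}-r\Big)_+.
$$

Fix $\lambda>1$ and put $Y^t=\min\{X^{t+1},\lambda\}$. From $\partial_X\psi=\ln(X/m)$, $\partial_X^2\psi=1/X$ and $m\le1$, we obtain

$$
X^{t+1}-Y^t\le\frac{\psi(X^{t+1},m^t)}{\ln\lambda},\qquad (Y^t-m^t)^2\le2\lambda\,\psi(X^{t+1},m^t).
$$

All these terms vanish when $m^t=0$.

The variables $Y^t-\mathbb E[Y^t\mid c_t]$, for $t\in J$, are martingale differences. By (7), their sum has mean zero and variance at most $\lambda\ln k$. Its positive part therefore has mean at most $\frac12\sqrt{\lambda\ln k}$. Since $\mathbb E[Y^t\mid c_t]\le1$ and $2r\ge p-2$,

$$
\Delta_p(k)\le\frac1{p-2}\Big(\frac{\ln k}{\ln\lambda}+\sqrt{\lambda\ln k}\Big). \tag{8}
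$$

Taking $\lambda=\sqrt{\ln k}$ gives the second term on the right of (2), the cases $p\le2$ being trivial. As $k\to\infty$, taking $\lambda=\ln k/(\ln\ln k)^3$ makes the bracket $(1+o(1))p^*$, as used in Sec. I D.

### E. Prediction from long patterns

Long patterns let us correct the averaged matching so that it satisfies the load equations exactly, at the price of negative weights. The correction resembles the use of electrical flows for maximum flow [20].

Let $G\equiv_pH$ with $\nu(G)>\nu(H)$, and let $r=\lfloor p/2\rfloor\ge1$. For $0\le j\le r$, let $\mathcal A_j$ be the algebra generated by $\mathcal L_{2j-1}$. It consists of the functions constant on the blocks of a partition of the nodes. By (3), $\mathcal A_j\mathcal L_{2j}\subseteq\mathcal L_{2j}$, and in particular $\mathcal A_j\subseteq\mathcal L_{2j}$.

We work with functions on links and copies together. At level $j$, classify a link by the blocks of its two ends, and a copy by its side and block. Let $\mathcal E_j$ be the functions constant on these classes. Each class size is the sum of a vector in $\mathcal L_{2j}$, so it is the same in $G$ and $H$. The level-$r$ classes thus form a common probability space, with weights proportional to their sizes.

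For $j<r$, let $\mathcal K_j$ be spanned by the following functions, where $a\in\mathcal A_j$ and $g\in\mathcal L_{2j+1}$:

- the functions $a(u)g(v)$ and $g(u)a(v)$ on links $u\to v$;
- the function $g$ placed on the out-copies, or on the in-copies.

Then $\mathcal E_j\subseteq\mathcal K_j\subseteq\mathcal E_{j+1}$ and $\mathcal E_j\mathcal K_j\subseteq\mathcal K_j$. The orthogonal projection $P_j$ onto $\mathcal K_j$ therefore commutes with restriction to any class of level at most $j$.

Define $(\partial z)_w=z_w+\sum_{e\ni w}z_e$ for each copy $w$. If $z\in\mathcal K_j$, then $\partial z$ belongs to $\mathcal L_{2j+1}$ on each side. For example, $a(u)g(v)$ gives $a\cdot Ag$ and $g\cdot A^{\mathsf T}a$, to which (3) applies. Conversely, $\partial^{\mathsf T}$ maps such functions on copies into $\mathcal K_j$.

In $G$, let $x$ indicate the links of a maximum matching and the copies it leaves unmatched. Then $\partial x=\mathbf 1$. In $H$, let $y$ indicate a minimum cover, and put $\xi=\partial^{\mathsf T}y-\mathbf 1_{\rm links}$. Both $x$ and $\xi$ take values in $\{0,1\}$. Their level-$j$ class averages $x_j$ and $\xi_j$ are martingales with values in $[0,1]$.

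Put $z=P_jx_r$ and $\eta=\partial z-\mathbf 1$. Since $\partial^{\mathsf T}\eta\in\mathcal K_j$, we have in $G$

$$
\|\eta\|^2=\langle z-x,\partial^{\mathsf T}\eta\rangle=0.
$$

The function $\eta$ is constant on level-$r$ classes, so it also vanishes in $H$. The link weights of $z$ sum to $\nu(G)$, because $\mathbf 1_{\rm links}\in\mathcal K_j$. Pairing $z$ with $\xi$ in $H$ now gives

$$
\mathbb E[(P_jx_r)\,\xi_r]=-\varepsilon,\qquad \varepsilon=\frac{\nu(G)-\nu(H)}{L+2N}.
$$

Write $\alpha_j=\mathbb E[x_j\xi_j]\ge0$. Since $\mathcal E_j\subseteq\mathcal K_j\subseteq\mathcal E_{j+1}$, the last identity becomes

$$
\alpha_j+\varepsilon=-\mathbb E\big[P_j(x_{j+1}-x_j)\cdot(\xi_{j+1}-\xi_j)\big].
$$

Sum over $i\le j<r$, and apply the Cauchy–Schwarz inequality within each level-$i$ class. Each $P_j$ is a contraction there, and martingale increments are orthogonal. Hence

$$
\rho_i:=\sum_{j=i}^{r-1}(\alpha_j+\varepsilon)\le\mathbb E\sqrt{\mathbb E[x_r^2\mid\mathcal E_i]\;\mathbb E[\xi_r^2\mid\mathcal E_i]}\le\mathbb E\sqrt{x_i\xi_i}\le\sqrt{\alpha_i}.
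$$

It follows that $\rho_i-\rho_{i+1}\ge\rho_i^2+\varepsilon$ for $0\le i<r$, where $\rho_r=0$. Each interval $[\rho_{i+1},\rho_i]$ thus contributes at least 1 to the integral of $1/(\rho^2+\varepsilon)$, and

$$
r\le\int_0^\infty\frac{d\rho}{\rho^2+\varepsilon}=\frac{\pi}{2\sqrt\varepsilon}.
$$

Using $L+2N\le(k+4)N/2$, we obtain for $p\ge2$

$$
\Delta_p(k)\le\frac{\pi^2(k+4)}{8\lfloor p/2\rfloor^2}.
$$

The bound $\Delta_1(k)\le k$ is trivial. This gives the last term in (2) and completes the proof of Theorem 1. ∎
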